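\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hs}{\hat\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Pricing Large Language Models with Many Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A provider can contract on each of a buyer's $n$ tasks, and the technology need not be homogeneous. We solve this multidimensional screening problem asymptotically, over all mechanisms, in two settings. In the first, task values are independent given a regular scalar type, and the cost of quality is known, submodular, and symmetric within task categories. With bounded qualities and fixed category shares, an explicit menu of quotas is optimal up to a total loss that is bounded in $n$. In the second, tasks are i.i.d.\ draws from a compact set of values and technologies, and efficient fine-tuning is unique and nondegenerate. Optimal profit falls short of the first best by $(s+o(1))\sqrt{n\log n}$, where $s$ is the least standard deviation of rent in an efficient single-task mechanism. In finite or smooth environments with $s>0$ we also find the next term, of order $\sqrt{n/\log n}$, and a one-dimensional menu that attains it. For power technologies with i.i.d.\ tasks and well-behaved densities, token budgets are optimal to this order if returns to scale are common. If returns to scale vary privately across tasks, committed-spend contracts are not, and the provider should sell weaker models with tokens priced below cost.
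\end{abstract}

\section{Introduction}

A business that buys access to a large language model runs thousands of tasks through it. The tasks differ in value and in how much they gain from additional compute. The provider must decide whether to meter total tokens, to ration the effort spent on each request, or to sell different versions of the model.

Bergemann, Bonatti, and Smolin (2025), henceforth BBS, solve this problem when only token totals are contractible and all tasks share one homogeneous technology. A scalar index then summarizes the buyer, and committed-spend contracts are optimal. They leave two questions open. With contractible tasks, they obtain solutions only for separable distributions, binary types, and a two-parameter family. With task-specific technologies, their index no longer exists.

We address both questions by letting the number of tasks $n$ be large. In the two settings we study, a one-dimensional menu is nearly optimal among all mechanisms, including random and task-contingent ones, and we construct it.

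First, we let buyers differ in a persistent scalar type, around which task values fluctuate independently (Section~\ref{sec:persistent}). Technologies are publicly known, but they can be non-homogeneous and differ across categories of tasks. Under regularity and submodular costs, a menu of \emph{quotas} for requests of each quality loses at most a constant, however large $n$ is (Proposition~\ref{prop:quota}). With the homogeneous technology, token budgets lose a non-vanishing share of profit unless the persistent type rescales all values of served buyers proportionally (Corollary~\ref{cor:budgets}).

Second, we remove the persistent type and let the buyer privately know both the value and the technology of each of his i.i.d.\ tasks (Section~\ref{sec:iid}). We assume no concavity, single crossing, or homogeneity. The optimal mechanism falls short of the first best by $(s+o(1))\sqrt{n\log n}$, where $s$ is the least standard deviation of rent compatible with efficiency on one task. In finite or smooth environments, an explicit formula gives the next term (Proposition~\ref{prop:main}). The menu that attains it sorts buyers by one additive score. This aggregation is forced by the participation constraint and needs no help from the technology.

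Third, we evaluate the formula for power technologies with shared fine-tuning (Section~\ref{sec:llm}). With common returns to scale, lower tiers mark up tokens, as in BBS. With privately known returns to scale, lower tiers offer a weaker model and \emph{subsidize} tokens. Every mechanism that produces quality at least cost, including every committed-spend contract, then misses the second term (Proposition~\ref{prop:llm}).

\paragraph{Related Literature}
Exact solutions of multidimensional screening problems are rare (Armstrong, 1996; Rochet and Chon\'e, 1998), and even the uniform square is delicate (McCann, Rankin, and Zhang, 2024). The closest work is Armstrong (1999). He shows that, with many goods, a cost-based two-part tariff earns a share of optimal profit tending to one under independence, and that a menu of such tariffs does so under a multiplicative common shock. Bakos and Brynjolfsson (1999), Ma and Simchi-Levi (2015), and Abdallah, Asadpour, and Reed (2021) give related limits for forms of bundling. Bergemann, Cai, Wu, and Zabarnyi (2026) give constant-factor guarantees. Proposition~\ref{prop:quota} allows non-multiplicative common shocks and has bounded total error. Proposition~\ref{prop:main} determines the loss of the optimal mechanism itself, and so ranks mechanisms that all approach the first best.

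Frick, Iijima, and Ishii (2024) compare mechanisms by their rate of convergence to the first best. For a fixed set of goods and increasingly precise seller data, they show that pure bundling attains the optimal rate. We borrow their criterion, and our leading term reflects the same trade-off between rent and exclusion. In our problem the dimension grows, and menus first matter in the term after the leading one.

Quotas as a way of linking decisions are due to Jackson and Sonnenschein (2007). The virtual values in Section~\ref{sec:persistent} are those of Courty and Li (2000), and the upper bound there follows Es\H{o} and Szentes (2007) in revealing the independent shocks to the seller. The upper bound on profit in Section~\ref{sec:iid} uses the leave-one-out expansion of Stein (1972). It also uses the principle, familiar from Talagrand (1996), that a nonnegative function with small mean has small linear coefficients.

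\section{Model}

\subsection{Task Environment}
A buyer has $n$ tasks and privately knows their types $\omega_1,\dots,\omega_n$. An outcome consists of a treatment $x_i$ for each task, such as a vector of inference tokens or a choice of model, and a shared input $z$, such as fine-tuning. If the buyer pays $T$, the payoffs of the buyer and the provider are
\[
\sum_{i=1}^n v(\omega_i,x_i,z)-T
\qquad\text{and}\qquad
T-\sum_{i=1}^n c(x_i,z).
\]
There is a null outcome with zero value and zero cost. Our leading example is the \emph{power technology}
\begin{equation}\label{eq:power}
v=w\,x^{\sigma}z,\qquad c=x+\hat c\,z^{1/\hs},\qquad \hat c,\sigma,\hs>0,\quad \gamma\triangleq\sigma+\hs<1 .
\end{equation}
Here $w$ is the value of the task, $x$ counts inference tokens in units of cost, and $z$ is the productivity of the fine-tuned model. With a common $\sigma$, this is the BBS technology with homogeneous fine-tuning, once the mix of token classes has been optimized.

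\subsection{Mechanism Design}
A mechanism measurably assigns a payment and a lottery over outcomes to each reported profile. Truthful reporting must be optimal and give the buyer a payoff $U(\omega_1,\dots,\omega_n)\ge0$. We write $\Pi_n$ for the supremum of expected profit over all mechanisms. A \emph{token-budget} menu prices only $z$ and $\sum_i x_i$, and leaves the division of tokens to the buyer. A \emph{committed-spend} contract sells a sum of money that he spends on inference and fine-tuning at cost.

\paragraph{Notation}
``Increasing'' is meant weakly, and $a^+\triangleq\max\{a,0\}$. The letter $K$ denotes constants that do not depend on $n$ and may change from line to line. Proofs are in Appendix~\ref{app}.

\section{Persistent Types and Quota Menus}\label{sec:persistent}

In this section tasks belong to publicly known categories of sizes $n_k$. Task $i$ is worth $w_iq_i$, where $w_i$ is private and the quality $q_i\ge0$ is produced by a known, category-specific technology. The provider can deliver the profile $q$ at cost $C(q)$.

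\begin{assumption}[Costs]\label{ass:cost}
The function $C:\mathbb{R}^n_+\to[0,\infty]$ is lower semicontinuous, increasing, submodular, and invariant to permutations within categories. Moreover, $C(0)=0$ and $C(q)/|q|\to\infty$ as $|q|\to\infty$.
\end{assumption}

Submodularity is natural with shared fine-tuning. Suppose $q_i=\Psi_i(x_i)z$ with $\Psi_i$ concave and increasing, and tokens have linear costs. The inference cost of task $i$ is then an increasing convex function of $q_i/z$, hence submodular in $(q_i,z)$. Minimizing over $z$ preserves submodularity (Topkis, 1998).

The buyer has a persistent type $\tau\in[0,1]$ with distribution $F$ and a strictly positive $C^1$ density $f$. His values are $w_i=W_i(\tau,\eps_i)\ge0$. The shocks $\eps_i$ are uniform on $[0,1]$ and independent of each other and of $\tau$. The function $W_i$ is $C^2$ and depends on $i$ only through its category. Define the virtual values
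\[
\varphi_i(\tau,\eps_i)\triangleq W_i(\tau,\eps_i)-\frac{1-F(\tau)}{f(\tau)}\,\partial_\tau W_i(\tau,\eps_i).
\]

\begin{assumption}[Regularity]\label{ass:reg}
On $[0,1]^2$, we have $\partial_\tau W_i>0$ and $\partial_\tau\varphi_i>0$, and $W_i$ and $\varphi_i^+$ are increasing in $\eps_i$. Moreover, $\varphi_i(0,\cdot)<0$.
\end{assumption}

One example is a uniform $\tau$ with $W_i=\tau+\eps_i/2$.

For a vector $\varphi$, let $\Sc(\varphi)\triangleq\max_q\{\varphi\cdot q-C(q)\}$, and let $q^*(\varphi)$ be the least maximizer. Let $\bar w$ be the highest possible value, and let $\bar q$ be the largest coordinate of $q^*(\bar w,\dots,\bar w)$.

Give the $j$th task of category $k$ the reference shock $r_i=j/n_k$, and set $q(t)\triangleq q^*(\varphi(t,r))$ for $t\in[0,1]$.

\begin{definition}[Quota Menu]
The quota menu has an item for each $(t,q)$ in the closure of the graph of $q(\cdot)$, at the price
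\[
T(t,q)=W(t,r)\cdot q-\int_0^t\partial_\tau W(t',r)\cdot q(t')\,dt' .
\]
Within each category, the buyer assigns the listed qualities to his tasks as he likes.
\end{definition}

\begin{proposition}[Quotas Have Bounded Loss]\label{prop:quota}
Under Assumptions~\ref{ass:cost} and~\ref{ass:reg}, the profit $\Pi^Q_n$ of the quota menu satisfies
\[
\E\,\Sc(\varphi(\tau,\eps))-K\bar q\sum_k\frac{n}{n_k}\ \le\ \Pi^Q_n\ \le\ \Pi_n\ \le\ \E\,\Sc(\varphi(\tau,\eps))
\]
for every $n$. The constant $K$ depends only on $F$ and the category functions $W_i$, and not on the technology.
\end{proposition}

With fixed category shares and bounded $\bar q$, all other screening instruments together are therefore worth no more than a fixed number of tasks.

For the technology \eqref{eq:power}, let $\|\cdot\|$ be the $L^{1/(1-\sigma)}$ norm under the uniform distribution. The BBS index of a buyer with many tasks is close to $\vartheta(\tau)\triangleq\|W(\tau,\cdot)\|$. Let $\Sigma(a)\triangleq\max_{x,z\ge0}\{ax^\sigma z-c(x,z)\}$.

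\begin{corollary}[Value of Task Contracts]\label{cor:budgets}
Suppose that there is one category, the technology is \eqref{eq:power} with a common $\sigma$, and Assumption~\ref{ass:reg} holds. Let $\Pi^B_n$ be the optimal profit from token budgets. Then
\[
\lim\frac{\Pi_n}{n}=\E\,\Sigma\big(\|\varphi^+(\tau,\cdot)\|\big),
\qquad
\limsup\frac{\Pi^B_n}{n}\le\E\,\Sigma\Big(\vartheta-\frac{1-F}{f}\,\vartheta'\Big).
\]
Moreover, $\Pi^B_n/\Pi_n\to1$ if and only if $\varphi^+(\tau,\cdot)$ is a multiple of $W(\tau,\cdot)$ for almost every $\tau$.
\end{corollary}

Quotas earn the surplus of the aggregated virtual values. Budgets earn at most the surplus of the virtual value of the aggregate. The difference is the slack in H\"older's inequality.

\section{Independent Tasks and Arbitrary Technologies}\label{sec:iid}

We now let $\omega_i$ describe everything about task $i$, including its technology. Define $S(\omega,z)\triangleq\max_x\{v(\omega,x,z)-c(x,z)\}$ and $\mu(z)\triangleq\E\,S(\omega,z)$.

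\begin{assumption}[Independent Tasks]\label{ass:iid}
The $\omega_i$ are i.i.d.\ with full support on a compact metric space $\Omega$. Treatments lie in a compact metric space, and $z$ lies in a compact Euclidean set. The functions $v$ and $c$ are continuous and uniformly Lipschitz in $z$. For some $z^*$ and $\kappa>0$, we have $\mu(z)\le\mu(z^*)-\kappa|z-z^*|^2$ for all $z$.
\end{assumption}

Without a shared input, the conditions on $z$ are vacuous. Write $S\triangleq S(\cdot,z^*)$ and $\mu\triangleq\mu(z^*)$. Expected first-best surplus is $n\mu+O(\log n)$, as the appendix shows, so we study the shortfall $n\mu-\Pi_n$.

The environment is \emph{finite} if there are finitely many task types and outcomes. It is \emph{smooth} if $\Omega$ is a Euclidean convex body, the type has a density that is bounded and bounded away from zero, and the first and second derivatives of $v$ in $\omega$ are uniformly bounded.

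\subsection{Single-Task Rules}
The answer is expressed in terms of mechanisms for one task. Measure the inefficiency of an outcome by
\[
\ell(\omega,x,z)\triangleq\big[S(\omega,z)-v(\omega,x,z)+c(x,z)\big]+\big[\mu-\mu(z)\big]\ge0 .
\]

\begin{definition}[Rules and Plans]
A \emph{rule} $\rho=(u,\alpha)$ consists of a mean-zero rent function $u$ on $\Omega$ and lotteries $\alpha(\omega)$ over $(x,z)$ such that
\begin{equation}\label{eq:ic}
u(\omega')\ge u(\omega)+v(\omega',\alpha(\omega))-v(\omega,\alpha(\omega))\quad\text{for all }\omega,\omega'.
\end{equation}
Its loss is $\Lc(\rho)\triangleq\E\,\ell(\omega,\alpha(\omega))$. It is a \emph{plan} if the distribution of $z$ does not depend on $\omega$.
\end{definition}

A plan can be applied to all tasks at once. The provider draws $z$, treats each task according to its reported type, and charges $v(\omega,\alpha(\omega))-u(\omega)$ for it. The expected surplus per task is $\mu-\Lc(\rho)$.

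Write $\ip{u}{\eta}\triangleq\E[u(\omega)\eta(\omega)]$. Among rules with zero loss, let $u^*$ be the rent function of least variance. Define
\[
s\triangleq\ip{u^*}{u^*}^{1/2},\qquad
D(\lambda)\triangleq\min\{\Lc(\rho):\rho\text{ is a plan with }u=\lambda u^*\}.
\]
Thus $D(\lambda)$ is the surplus that must be given up to shrink all rent differences by the factor $\lambda$. It is infinite if no such plan exists.

\begin{lemma}[Rules]\label{lem:rules}
Let Assumption~\ref{ass:iid} hold.
\begin{enumerate}
\item The function $u^*$ exists and is unique, and $\ip{u}{u^*}\ge s^2$ for every rule with zero loss. The function $D$ is convex, is finite and continuous on $[0,1]$, and has $D(0)\le\mu$ and $D(1)=0$. If $s>0$, then $\psi\triangleq-D'>0$ almost everywhere on $(0,1)$.
\item In a finite or smooth environment, there is $a>0$ such that every rule satisfies
\begin{equation}\label{eq:stable}
s^2-\ip{u}{u^*}\le K\Lc(\rho)^a .
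\end{equation}
In a smooth environment, $u^*=S-\mu$.
\end{enumerate}
\end{lemma}

\subsection{Optimal Mechanism}
A \emph{ladder} is a finite menu in which each item is a fixed transfer together with a plan that attains $D(\lambda)$ for some $\lambda\in[0,1]$. The buyer's ranking of its items depends only on the score $\sum_iu^*(\omega_i)$. Let $R\triangleq\sqrt{\log(n/2\pi)}$.

\begin{proposition}[Optimal Profit]\label{prop:main}
Let Assumption~\ref{ass:iid} hold.
\begin{enumerate}
\item We have $n\mu-\Pi_n=(s+o(1))\sqrt{n\log n}$. A single plan with a fixed transfer attains this.
\item If $s>0$ and the environment is finite or smooth, then $\log\psi$ is integrable and
\begin{equation}\label{eq:main}
\Pi_n=n\mu-s\sqrt n\,R-\frac{s\sqrt n}{R}\left(1+\int_0^1\log\frac{\psi(\lambda)}{s}\,d\lambda+o(1)\right).
\end{equation}
A sequence of ladders attains this.
\end{enumerate}
\end{proposition}

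Each increment of $\lambda$ is sold like an indivisible good. Withholding it destroys surplus of order $n$, while rents vary on the scale $\sqrt n$. It is therefore withheld only from buyers whose score is about $R$ standard deviations below the mean.

The difficulty is to show that the remaining $n-1$ dimensions cannot be exploited. Near the cutoff, a good mechanism must leave rents of order $\sqrt n/R$. If those rents responded at a non-vanishing rate to a statistic uncorrelated with the score, they would fluctuate on the larger scale $\sqrt n$, and participation would fail. Hence the rent on a typical task must, on average, be a multiple of $u^*$.

We can now evaluate the tariff of Armstrong (1999), which provides $z^*$ and sells treatments at cost in return for an entry fee. Let $s_0\ge s$ be the standard deviation of $S$.

\begin{corollary}[Cost-Based Two-Part Tariffs]\label{cor:tariff}
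Under the conditions of Proposition~\ref{prop:main}.2, the profit of the best such tariff is given by \eqref{eq:main} with $s_0$ in place of $s$ and $\mu$ in place of $\psi$. It attains the leading term of the shortfall if and only if $s_0=s$. It attains \eqref{eq:main} if and only if, in addition, $D(\lambda)=(1-\lambda)\mu$ on $[0,1]$.
\end{corollary}

In smooth environments $s_0=s$. With discrete values, the ratio $s_0/s$ can be arbitrarily large. For example, take $v=w\sqrt x$ and $c=x$, two values $w_L<w_H$, and a finite set of token levels that contains both efficient ones. Then $s_0/s=(w_L+w_H)/(2w_L)$.

\section{Token Budgets or Model Versions}\label{sec:llm}

We return to the technology \eqref{eq:power}, with i.i.d.\ tasks, and compare two cases.
\begin{itemize}
\item With \emph{common returns}, $\sigma$ is fixed and $\omega=w$ ranges over a compact interval in $(0,\infty)$.
\item With \emph{private returns}, $\omega=(w,\sigma)$ ranges over a compact rectangle in $(0,\infty)\times(0,1-\hs)$.
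\end{itemize}
In both cases $\omega$ has a density that is bounded and bounded away from zero. We cap $z$ at some $\bar z$ above its efficient level, and we cap $x$ above every task's efficient use of tokens at $\bar z$.

Let $x^*(\omega)$ be the efficient number of tokens at $z^*$. Let $B(\omega)\triangleq wx^*(\omega)^\sigma z^*$, $B\triangleq\E B(\omega)$, and $\bar\sigma\triangleq\E[\sigma B(\omega)]/B$.

A mechanism is \emph{cost-efficient} if, almost surely, no cheaper outcome gives the same quality $x_i^{\sigma_i}z$ on every task. Committed-spend contracts are cost-efficient, since the buyer would spend any savings.

\begin{proposition}[Optimal Tiers]\label{prop:llm}
In both cases \eqref{eq:main} holds with $s=s_0$. It is attained by menus whose tiers each consist of a model $z$, a linear token price $p$, and an entry fee.
\begin{enumerate}
\item With common returns, $\psi(\lambda)=B(1-\lambda^{1/\gamma-1})$. Tier $\lambda\in(0,1]$ has $z=\lambda^{\hs/\gamma}z^*$ and $p=\lambda^{1-1/\gamma}\ge1$.
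\item With private returns, let $\underline\lambda\triangleq(\bar\sigma/(1-\hs))^{\hs}<1$. Then $\psi(\lambda)=B(1-\max\{\lambda,\underline\lambda\}^{1/\hs-1})$. Only tiers $\lambda\in[\underline\lambda,1]$ are offered, with $z=\lambda z^*$ and $p=\lambda\le1$.
\item With private returns, there is $k_0>0$ such that, for large $n$, every cost-efficient mechanism earns at most $\Pi_n-k_0\sqrt{n/\log n}$.
\end{enumerate}
\end{proposition}

A lower tier must shrink the rent on all tasks by the same factor. A token price $p$ multiplies the rent on a task by $p^{-\sigma/(1-\sigma)}$, which is uniform across tasks when $\sigma$ is common and not otherwise. A weaker model with a proportionally lower token price has a uniform effect whatever $\sigma$ is. With private returns, every buyer who is served therefore uses $x^*(\omega_i)$ tokens on each task, and the distortion falls on the model. In neither case does the provider need to observe individual tasks.

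\section{Conclusion}

With many tasks, one-dimensional menus remain nearly optimal in two settings where the homogeneous aggregation of BBS is unavailable. The right menu depends on what the buyer knows. A persistent difference in values calls for quotas. Idiosyncratic values call for token markups, and idiosyncratic returns to scale call for model versions.

The two settings are not nested. Proposition~\ref{prop:quota} needs a scalar persistent type and public technologies. Propositions~\ref{prop:main} and~\ref{prop:llm} need i.i.d.\ tasks, and the terms they identify are a vanishing share of profit, so the comparison of tiers may require very large $n$. The case of private technologies together with persistent heterogeneity remains open.

\appendix
\section{Proofs and Derivations}\label{app}

\paragraph{Proof of Proposition~\ref{prop:quota}}
\emph{Upper bound.} Fix a mechanism and the shocks $\eps$. Let $U(\tau)$ and $\tilde q(\tau)$ be the payoff and expected qualities at $w=W(\tau,\eps)$. Incentive compatibility gives
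\[
U(\tau')-U(\tau)\ge\big(W(\tau',\eps)-W(\tau,\eps)\big)\cdot\tilde q(\tau).
\]
Hence $U$ is increasing and $U'=\partial_\tau W\cdot\tilde q$ almost everywhere. Integrating by parts and averaging over $\eps$,
\begin{equation}\label{eq:virtual}
\text{profit}\le\E[\varphi\cdot q-C(q)]-\E\,U(0)\le\E\,\Sc(\varphi).
\end{equation}
For the quota menu the first inequality is an equality, because qualities are bounded and so $U$ is Lipschitz.

\emph{The menu.} By Topkis's theorem, $q^*$ exists and is increasing. Thus $q(\cdot)$ is increasing and bounded by $\bar q$. By semicontinuity, each item $(t,q)$ maximizes $\varphi(t,r)\cdot q-C(q)$.

Since $C$ is increasing, $q^*(\varphi)=q^*(\varphi^+)$. The vector $\varphi^+(t,r)$ is sorted within categories, so sorting $q(t)$ gives another maximizer. That maximizer dominates $q(t)$ and has the same sum, so it equals $q(t)$. Every item is therefore sorted.

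For items with $t<t'$, monotonicity of $q(\cdot)$ gives $q\le q'$ and
\begin{equation}\label{eq:prices}
W(t,r)\cdot(q'-q)\le T(t',q')-T(t,q)\le W(t',r)\cdot(q'-q).
\end{equation}
Choose $\tau_0>0$ with $\varphi_i(\tau_0,\cdot)\le0$ for all $i$. Items with $t<\tau_0$ are null and free, and all prices are nonnegative.

\emph{The buyer's choice.} Relabel tasks so that the shocks are sorted within categories. Assigning $q_i$ to task $i$ is then optimal. Choose $\kappa_0>0$ with $|\partial_\eps W_i|\le\kappa_0\partial_\tau W_i$ and $|\partial_\eps\varphi_i|\le\kappa_0\partial_\tau\varphi_i$, and put $\delta\triangleq\kappa_0\max_i|\eps_i-r_i|$. This variable is independent of $\tau$ and almost surely positive.

In category $k$, we have $\Pr(\max_i|\eps_i-r_i|>y)\le2e^{-2n_ky^2}$ (Massart, 1990). Hence $\E\delta^2\le\kappa_0^2\sum_k1/n_k$. By the choice of $\kappa_0$,
\begin{equation}\label{eq:sandwich}
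W(\tau-\delta,r)\le W(\tau,\eps)\le W(\tau+\delta,r),
\end{equation}
where each inequality holds whenever its arguments lie in $[0,1]$. The same is true of $\varphi$.

By \eqref{eq:prices} and \eqref{eq:sandwich}, an item with $t<\tau-2\delta$ is strictly worse for the buyer than $q(\tau-2\delta)$, unless it has the same qualities and price. A symmetric statement holds for $t>\tau+2\delta$. So the chosen item $(t,q)$ can be indexed with $|t-\tau|\le2\delta$.

\emph{The loss.} Write $\varphi=\varphi(\tau,\eps)$ and $M=\max_i\max\partial_\tau\varphi_i$. Since $q$ is optimal for $\varphi(t,r)$,
\[
\Sc(\varphi)-[\varphi\cdot q-C(q)]\le(\varphi-\varphi(t,r))\cdot(q^*(\varphi)-q)\le3M\delta\sum_i|q_i^*(\varphi)-q_i|.
\]
If $3\delta\le\tau\le1-3\delta$, both $q^*(\varphi)$ and $q$ lie between $q(\tau-3\delta)$ and $q(\tau+3\delta)$. Over these $\tau$, the integral of $q_i(\tau+3\delta)-q_i(\tau-3\delta)$ is at most $6\delta\bar q$. The remaining $\tau$ have measure at most $6\delta$. Given $\eps$, the expected loss of virtual surplus is thus at most $36M(\max f)\,n\bar q\delta^2$.

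Finally, $U(0)\le n\bar w\bar q$, and $U(0)=0$ unless $2\delta\ge\tau_0$. Hence $U(0)\le4n\bar w\bar q\delta^2/\tau_0^2$. The result follows with $K=\kappa_0^2(36M\max f+4\bar w/\tau_0^2)$.\hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:budgets}}
Here $C(q)=nK_0(\frac1n\sum_iq_i^{1/\sigma})^{\sigma/\gamma}$ for a constant $K_0$. This is a concave function of an increasing additive function, and Assumption~\ref{ass:cost} holds. H\"older's inequality gives $\Sc(\varphi)=n\Sigma(\|\varphi^+\|)$, and $\bar q$ does not depend on $n$. Proposition~\ref{prop:quota} and the law of large numbers give the first limit.

A buyer with a token budget chooses $q_i=Q\,(w_i/\|w\|)^{\sigma/(1-\sigma)}$ for some $Q$. This profile is worth $n\|w\|Q$ and costs at least $nK_0Q^{1/\gamma}$ (BBS, Proposition~2 and Lemma~3). Substituting in \eqref{eq:virtual} and maximizing over $Q$ gives $\limsup\Pi_n^B/n\le\E\Sigma(A(\tau))$, where
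\[
A(\tau)\triangleq\int_0^1\varphi\,(W/\vartheta)^{\sigma/(1-\sigma)}d\eps=\vartheta-\frac{1-F}{f}\vartheta'.
\]
By H\"older's inequality, $A^+\le\|\varphi^+\|$, with equality exactly when $\varphi^+$ is a multiple of $W$. Since $\Sigma$ is zero on $(-\infty,0]$ and strictly increasing on $[0,\infty)$, the stated condition is necessary.

If it holds, then $A^+=\|\varphi^+\|$ is continuous and increasing. The menu of Mussa and Rosen (1978) for the scalar type $\vartheta(\tau)$ then has a continuous quality schedule and earns $\E\Sigma(A)$. Offer it as a budget menu, scaled by $n$. Because $\|w\|\to\vartheta(\tau)$ almost surely, its profit per task converges to $\E\Sigma(A)$.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:rules}}
\emph{Part 1.} Identify a rule with $u$ and the joint law of $(\omega,x,z)$, and use uniform and weak convergence. By \eqref{eq:ic}, rent functions are uniformly bounded and equicontinuous. Every sequence of rules therefore has a convergent subsequence.

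Integrating \eqref{eq:ic} against nonnegative continuous functions of $\omega$ shows that the limit satisfies \eqref{eq:ic} for almost every $\omega$ and all $\omega'$. These $\omega$ are dense. At the others, define $\alpha$ by a measurable selection of its limit points along them. Hence the rules form a compact convex set, on which $\Lc$ is continuous and affine. The plans form a closed convex subset.

Selling at cost with $z=z^*$ is a rule with zero loss and $u=S-\mu$. So $u^*$ is the projection of zero on a nonempty compact convex set, which gives uniqueness and $\ip{u}{u^*}\ge s^2$. A rule with zero loss has $z=z^*$ almost surely, so $D(1)=0$. The null plan gives $D(0)\le\mu$.

The function $D$ is convex and lower semicontinuous, hence continuous on $[0,1]$. If $s>0$, minimality of $s$ gives $D>0$ on $[0,1)$. By convexity,
\begin{equation}\label{eq:psi}
\psi(\lambda)\ge D(\lambda)/(1-\lambda)>0 .
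\end{equation}

\emph{Part 2.} In a finite environment the rules form a polytope. With $a=1$ and $K$ large, \eqref{eq:stable} holds at each vertex, and both sides are affine.

Consider a smooth environment. For any outcome, $\kappa|z-z^*|^2\le\ell(\omega,x,z)$, and so
\[
v(\omega',x,z)-v(\omega,x,z)\le S(\omega',z)-S(\omega,z)+\ell\le S(\omega')-S(\omega)+K\sqrt{\ell}.
\]
By \eqref{eq:ic}, $u$ is Lipschitz and
\begin{equation}\label{eq:envelope}
\nabla u(\omega)=\textstyle\int\nabla_\omega v(\omega,x,z)\,d\alpha(\omega)\quad\text{almost everywhere.}
\end{equation}
Let $e$ be a coordinate vector, let $t>0$, and suppose $\omega\pm te\in\Omega$. With $\bar\ell(\omega)=\ell(\omega,\alpha(\omega))$, Taylor's formula gives
\[
\pm t\,\partial_eu(\omega)\le S(\omega\pm te)-S(\omega)+Kt^2+K\bar\ell(\omega)^{1/2}.
\]
The same bounds hold for $\partial_eS$, since $S-\mu$ is the rent of a rule with zero loss. Therefore
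\[
|\partial_eu-\partial_eS|\le\frac{S(\omega+te)-2S(\omega)+S(\omega-te)}{t}+Kt+\frac{K\bar\ell(\omega)^{1/2}}{t}.
\]
Integrate along each chord of $\Omega$ parallel to $e$. The first term telescopes to $O(t)$, because $S$ is Lipschitz. The points within distance $t$ of the ends contribute $O(t)$. Thus $\|\nabla u-\nabla S\|_{L^1}\le K(t+\Lc^{1/2}/t)$.

Optimizing over $t$ and applying the $L^1$ Poincar\'e inequality gives $\E|u-(S-\mu)|\le K\Lc^{1/4}$. Hence $u^*=S-\mu$, and \eqref{eq:stable} holds with $a=1/4$.\hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:main}}
\textbf{Step 1: Accounting.} For any mechanism, let $\ell_i=\ell(\omega_i,x_i,z)$ and $\Lambda\triangleq\E U+\sum_i\E\ell_i$. Then
\[
n\mu-\text{profit}=\Lambda-\E X(z),\qquad X(z)\triangleq\sum_i[S(\omega_i,z)-\mu(z)-S(\omega_i)+\mu].
\]
For fixed $z$, Hoeffding's lemma gives $\E e^{tX(z)}\le e^{Kt^2n|z-z^*|^2}$ for all real $t$. Let $\epsilon\in(0,1]$, and apply this with $t=\pm\epsilon\kappa/K$ at each point of a $1/n$-net, which has polynomial size. Since $X$ is $Kn$-Lipschitz,
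\[
\E\sup_z\big\{|X(z)|-\epsilon\kappa n|z-z^*|^2\big\}\le K\epsilon^{-1}\log n .
\]
Taking $\epsilon=1$ shows that expected first-best surplus is $n\mu+O(\log n)$. This proves part 1 when $s=0$, since a plan then earns $n\mu$.

Assume $s>0$ from now on. Take $\epsilon=n^{-1/4}$ and use $\sum_i\ell_i\ge\kappa n|z-z^*|^2$. Uniformly over mechanisms,
\[
n\mu-\text{profit}=\Lambda+O(n^{-1/4}\Lambda+n^{1/4}\log n).
\]
It therefore suffices to study the infimum of $\Lambda$.

\medskip\noindent\textbf{Step 2: The score.} Let $\xi=u^*/s$, and define
\[
\theta=\frac1{\sqrt n}\sum_{i\ge1}\xi(\omega_i),\quad \theta'=\frac1{\sqrt n}\sum_{i\ge2}\xi(\omega_i),\quad Y=R(\theta+R),\quad Y'=R(\theta'+R).
\]
Let $N$ be the standard normal distribution function, so that $N'(R)=n^{-1/2}$. The Mills ratio $m=(1-N)/N'$ is decreasing and satisfies $tm-m'=1$. Also $m(-R+y/R)/\sqrt n\to e^{-y}$ locally uniformly in $y$.

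Cram\'er's moderate deviation theorem for bounded i.i.d.\ variables and the Berry--Esseen theorem (Petrov, 1975) give
\begin{equation}\label{eq:cramer}
\Pr(\theta\le t)=N(t)\big(1+O(R^3/\sqrt n)\big)\quad\text{uniformly in }t\ge-2R.
\end{equation}
It follows that, for every $y$,
\begin{equation}\label{eq:tail}
\sqrt nR\,\Pr(Y\le y)\to e^y .
\end{equation}
It also follows that, for every decreasing $g\ge0$ that is constant on $(-\infty,-2R]$,
\begin{equation}\label{eq:dom}
\E g(\theta)\le K\textstyle\int gN'.
\end{equation}
All three statements hold for $\theta'$ and $Y'$ as well.

\medskip\noindent\textbf{Step 3: Ladders.} Fix a grid $0=\lambda_0<\dots<\lambda_{\bar k}=1$. Put
\[
\Delta_k=\lambda_k-\lambda_{k-1},\quad \psi_k=\frac{D(\lambda_{k-1})-D(\lambda_k)}{\Delta_k},\quad y_k=\log\frac{s}{\psi_k},\quad t_k=-R+\frac{y_k}{R}.
\]
By convexity, the $t_k$ are increasing. Offer the plan for $\lambda_k$ with the fixed payment $s\sqrt n\sum_{j\le k}\Delta_jt_j$. The buyer takes the highest $k$ with $t_k\le\theta$, or item $0$ if there is none, and $U=s\sqrt n\sum_k\Delta_k(\theta-t_k)^+$.

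By Cauchy--Schwarz and \eqref{eq:tail}, $\E(t_k-\theta)^+=o(1/R)$. Hence $\E(\theta-t_k)^+=-t_k+o(1/R)$. Also by \eqref{eq:tail}, replacing $\theta$ by $\theta'$ changes the chosen item with probability $o(1/(\sqrt nR))$. Since $\theta'$ is independent of $\omega_1$,
\[
n\E\ell_1=n\sum_k\Delta_k\psi_k\Pr(\theta'<t_k)+o(\sqrt n/R)=(s+o(1))\sqrt n/R .
\]
Therefore
\begin{equation}\label{eq:ladder}
R\Big(\frac{\Lambda}{\sqrt n}-sR\Big)\to s\Big(1+\sum_k\Delta_k\log\frac{\psi_k}{s}\Big).
\end{equation}
The calculation also applies with $\bar k=1$, the null plan as item $0$, and $\psi_1=\mu$. This gives the attainability claim in part 1.

Under \eqref{eq:stable}, $D(\lambda)\ge(1-\lambda)^{1/a}/K$. Together with \eqref{eq:psi} and $\int\psi=D(0)$, this makes $\log\psi$ integrable. As the grid is refined, the step functions with values $\psi_k$ converge to $\psi$ almost everywhere and keep the same integral. Fatou's lemma applied to $\psi_k-\log\psi_k\ge0$ gives $\limsup\sum_k\Delta_k\log\psi_k\le\int\log\psi$. A diagonal sequence of ladders thus earns at least the right side of \eqref{eq:main}.

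\medskip\noindent\textbf{Step 4: An identity for all mechanisms.} For the converse, it suffices by Step 3 to consider mechanisms, along any subsequence of $n$, that satisfy
\begin{equation}\label{eq:good}
\Lambda\le s\sqrt nR+K\sqrt n/R .
\end{equation}
Averaging over permutations of the tasks, we may take them to be symmetric.

Fix $\omega_{-1}=(\omega_2,\dots,\omega_n)$. Let $\bar U=\E[U\mid\omega_{-1}]$ and $u=U(\cdot,\omega_{-1})-\bar U$, and let $\alpha(\omega_1)$ be the law of $(x_1,z)$. The incentive constraints for misreporting task 1 alone say that $\rho=(u,\alpha)$ is a rule. It is random, as it depends on $\omega_{-1}$. With $V=U/\sqrt n\ge0$, we have
\[
\Lambda/\sqrt n=\E V+\sqrt n\,\E\Lc(\rho).
\]
Changing one task changes $U$ by at most $K$, and $\E V\le KR$. Hence $V\le K\sqrt n$ always. By the bounded differences inequality (McDiarmid, 1989), $V\le KR$ outside an event of probability $n^{-10}$.

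Let $\eta$ be continuous with mean zero, and put $G=\sum_i\eta(\omega_i)/\sqrt n$. Let $h$ be a $C^2$ function that vanishes below $t_0=-R-K/R$ and satisfies $|h'|+|h''|\le KR^3(1+m)$. We claim that
\begin{equation}\label{eq:stein}
\E\big[V\big(h(\theta)G-\ip{\xi}{\eta}h'(\theta)\big)\big]=\E\big[h(\theta')\ip{u}{\eta}\big]+O(R^5/\sqrt n).
\end{equation}

By symmetry, $\E[Vh(\theta)G]=\E[(\bar U+u(\omega_1))h(\theta)\eta(\omega_1)]$. Between $\theta'$ and $\theta$, both $|h'|$ and $|h''|$ are at most $H\triangleq KR^3(1+m(\max\{\theta,t_0\}))$. So
\[
h(\theta)=h(\theta')+h'(\theta')\xi(\omega_1)/\sqrt n+O(H/n).
\]
Integrate over $\omega_1$. The term $\bar Uh(\theta')\eta(\omega_1)$ has mean zero. What remains is
\[
\E[h(\theta')\ip{u}{\eta}]+\ip{\xi}{\eta}\E[\bar Uh'(\theta')]/\sqrt n+O\big(\E[(1+V)H]/\sqrt n\big).
\]
Replacing $\bar Uh'(\theta')/\sqrt n$ by $Vh'(\theta)$ adds an error of the same order. Now $H\le KR^3\sqrt n$, and $\E H\le KR^4$ by \eqref{eq:dom}. The bounds on $V$ then give \eqref{eq:stein}.

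\medskip\noindent\textbf{Step 5: The leading term.} Let $\chi$ be smooth and increasing, equal to $0$ to the left of some compact interval and to $1$ to its right. Put $h(t)=m(t)\chi(R(t+R))$. This function is admissible in \eqref{eq:stein}, and $th-h'=\chi-Rm\chi'$.

Integration by parts, \eqref{eq:cramer}, and the bound $\int|h'|N\le KR^2$ give
\[
\E h(\theta')=\int hN'+o(1/R)=R+\frac{I(\chi)+o(1)}{R},\qquad I(\chi)\triangleq\int(\chi(y)-\one_{y>0})\,dy.
\]
Define
\[
\Jc(b,\rho)\triangleq b(\ip{u}{\xi}-s)+\Lc(\rho),\qquad b_n\triangleq h(\theta')/\sqrt n .
\]
Use $\E V\ge\E[V\chi(Y)]$ and apply \eqref{eq:stein} with $\eta=\xi$. This yields
\begin{equation}\label{eq:key}
R\Big(\frac{\Lambda}{\sqrt n}-sR\Big)\ge sI(\chi)+\sqrt nR\,\E\Jc(b_n,\rho)+R^2\,\E[Vm(\theta)\chi'(Y)]+o(1).
\end{equation}

If $b\ge0$ and $\Jc(b,\rho)<0$, then $\Lc(\rho)\le Kb$. Hence $\Jc(b,\rho)\ge-b\,\zeta(b)$, where
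\[
\zeta(b)\triangleq\max\{s-\ip{u}{\xi}:\Lc(\rho)\le Kb\}.
\]
The function $\zeta$ is nonnegative, bounded, and increasing. Compactness and Lemma~\ref{lem:rules} give $\zeta(0+)=0$.

Fix $M$. Since $b_n$ is bounded, \eqref{eq:tail} shows that the event $Y'\le M$ contributes $O(1)$ to the second term on the right of \eqref{eq:key}. On $Y'>M$ we have $b_n\le2e^{-M}$ for large $n$, so this event contributes at least $-\zeta(2e^{-M})R\,\E h(\theta')$. The third term is nonnegative. Divide \eqref{eq:key} by $R^2$, let $n\to\infty$, and then let $M\to\infty$. We obtain $\liminf\Lambda/(\sqrt nR)\ge s$, which completes part 1.

\medskip\noindent\textbf{Step 6: Aggregation.} From now on assume \eqref{eq:stable}, so that $\Jc(b,\rho)\ge-Kb^{1+a}$. Put $t_M=-R+M/R$. By \eqref{eq:dom}, for large $n$,
\begin{equation}\label{eq:bulk}
\sqrt nR\,\E[b_n^{1+a}\one_{Y'>M}]\le\frac{KR}{n^{a/2}}\Big(m(t_M)^{1+a}N(t_M)+\int_{t_M}^\infty m^{1+a}N'\Big)\le Ke^{-aM},
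\end{equation}
with $K$ independent of $M$. The last step holds because the expression in parentheses is at most $KN'(t_M)^{-a}/R$.

The second term on the right of \eqref{eq:key} is thus bounded below. By \eqref{eq:good}, the third is bounded above. We can choose $\chi'>0$ on any given compact interval $I_0$, and so
\begin{equation}\label{eq:small}
\sqrt nR\,\E[V\one_{Y\in I_0}]=O(1/R).
\end{equation}

Let $\beta\ge0$ be smooth, nonzero, and supported in $I_0$. The average $\rho_{n,\beta}\triangleq\E[\beta(Y')\rho]/\E\beta(Y')$ is a rule, and $\sqrt nR\,\E\beta(Y')\to\int\beta e^y dy>0$. We claim that \emph{every limit point of $\rho_{n,\beta}$ is a plan whose rent is a multiple of $u^*$.}

Take a continuous $\eta$ with mean zero, variance one, and $\ip{\xi}{\eta}=0$. Applying \eqref{eq:stein} to $h(t)=\sqrt nR\,\beta(R(t+R))$ gives
\[
\sqrt nR\,\E[\beta(Y')\ip{u}{\eta}]=\sqrt nR\,\E[V\beta(Y)G]+o(1).
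\]
Fix $\epsilon\in(0,1)$. By \eqref{eq:small}, the event $|G|\le\epsilon R$ contributes at most $K\epsilon$ in absolute value to the right side.

Since $\xi$ and $\eta$ are bounded and uncorrelated,
\[
\log\E e^{-R\theta\pm\epsilon RG}=(1+\epsilon^2)R^2/2+O(R^3/\sqrt n).
\]
Markov's inequality then gives $\Pr(Y\in I_0,\,|G|>\epsilon R)\le Kn^{-(1+\epsilon^2)/2}$. Both $V$ and $|G|$ are always at most $K\sqrt n$, and at most $KR$ outside an event of probability $2n^{-10}$. So the event $|G|>\epsilon R$ contributes $O(R^3n^{-\epsilon^2/2})=o(1)$.

As $\epsilon$ is arbitrary, the limiting rent is orthogonal to every such $\eta$. It is continuous and has mean zero, so it is a multiple of $u^*$.

Next, let $\phi(\omega,x,z)$ be continuous. Since $|Y-Y'|\le KR/\sqrt n$, symmetry and \eqref{eq:tail} show that the mean of $\phi$ under $\rho_{n,\beta}$ is
\begin{equation}\label{eq:average}
\E\Big[\beta(Y)\,\frac1n\sum_i\phi(\omega_i,x_i,z)\Big]\Big/\E\beta(Y')+o(1).
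\end{equation}
Take $\phi=\phi_1(\omega)\phi_2(z)$ with $\E\phi_1=0$. Outside an event of probability $n^{-10}$, we have $|\frac1n\sum_i\phi_1(\omega_i)|\le KR/\sqrt n$. So \eqref{eq:average} tends to zero. Hence $z$ is independent of $\omega$ in the limit, which proves the claim.

\medskip\noindent\textbf{Step 7: The second term.} Let $J(b)$ be the minimum of $\Jc(b,\cdot)$ over plans whose rent is a multiple of $u^*$:
\[
J(b)=\min_{\lambda\in\mathbb{R}}\{bs(\lambda-1)+D(\lambda)\}.
\]
This function is Lipschitz and nonpositive.

Take $M$ so large that $\chi'$ vanishes outside $[-M,M]$. Choose finitely many smooth $\beta_j\ge0$ with short supports, whose sum is at most one and equals one on $[-M,M]$. On compact sets of values of $Y'$, the difference $b_n-\chi(Y')e^{-Y'}$ tends to zero uniformly. Moreover, $\Jc$ is Lipschitz in $b$, and affine and continuous in $\rho$. By Step 6,
\[
\liminf\sqrt nR\sum_j\E[\beta_j(Y')\Jc(b_n,\rho)]\ge\int\sum_j\beta_j(y)\,e^yJ(\chi(y)e^{-y})\,dy-\epsilon',
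\]
where $\epsilon'\to0$ as the supports shrink. Since $J\le0$, replacing $\sum_j\beta_j$ by one can only lower the right side.

The remaining weight lies on $Y'<-M$, where $\Jc=\Lc\ge0$, and on $Y'>M$, where \eqref{eq:bulk} applies. Shrink the supports and let $M\to\infty$. Then \eqref{eq:key} gives
\begin{equation}\label{eq:dual}
\liminf R\Big(\frac{\Lambda}{\sqrt n}-sR\Big)\ge sI(\chi)+\int e^yJ(\chi(y)e^{-y})\,dy .
\end{equation}

The right side is Lipschitz in $\chi$ for the $L^1$ distance. So \eqref{eq:dual} also holds for $\chi(y)=\min\{1,\bar be^y\}$, where $\bar b>0$ is finite and $s\bar b\le\psi(0+)$. For this choice, $I(\chi)=1+\log\bar b$.

For $0\le b\le\bar b$, convexity implies that the minimum defining $J(b)$ is attained in $[0,1]$. Hence $J(b)=-\int_0^1(bs-\psi(\lambda))^+d\lambda$. Direct integration gives
\[
\int e^y\big(s\min\{e^{-y},\bar b\}-\psi\big)^+dy=s\big(\log(s\bar b/\psi)\big)^+ .
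\]
The right side of \eqref{eq:dual} therefore equals
\[
s\Big(1+\int_0^1\log\min\{\psi(\lambda)/s,\bar b\}\,d\lambda\Big).
\]
Letting $s\bar b\uparrow\psi(0+)$ matches Step 3 and proves \eqref{eq:main}.\hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:tariff}}
Define $\theta$ with $\xi=(S-\mu)/s_0$. A fee $n\mu+s_0\sqrt n\,t\ge0$ has a shortfall of $\sqrt n$ times
\[
-s_0t+(\sqrt n\mu+s_0t)\Pr(\theta<t).
\]
With $t=-R+y/R$, this equals $s_0R+(\mu e^y-s_0y+o(1))/R$, locally uniformly in $y$.

The optimal $y$ stays bounded. The expression is always at least $s_0R-s_0y/R$. For $0\le y\le R^2$, \eqref{eq:cramer} gives $\Pr(\theta<t)\ge e^{y/2}/(K\sqrt nR)$. For $t\ge0$, the shortfall is of order $n$.

Minimizing over $y$ gives $e^y=s_0/\mu$ and the stated formula. Finally, Jensen's inequality gives $\int\log\psi\le\log D(0)\le\log\mu$, with equality throughout exactly when $\psi=\mu$ almost everywhere.\hfill$\square$

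\paragraph{Proof of Proposition~\ref{prop:llm}}
We have
\[
z\mu'(z)=\E[(\sigma wz)^{1/(1-\sigma)}/\sigma]-\hat cz^{1/\hs}/\hs .
\]
Since $1/(1-\sigma)<1/\hs$, the ratio of the first term to the second falls from infinity to zero with a strictly negative derivative. So $\mu$ has a unique maximizer, $\mu''(z^*)<0$, and Assumption~\ref{ass:iid} holds. The environment is smooth and $S$ is not constant, so $s=s_0>0$. The first-order conditions are $x^*(\omega)=\sigma B(\omega)$ and $\hat c(z^*)^{1/\hs}=\hs B$.

Consider a plan with rent $\lambda u^*$, where $\lambda\in(0,1]$. Write $\tilde x=x/x^*(\omega)$ and $\tilde z=z/z^*$. The $w$-component of \eqref{eq:envelope} gives $\E[\tilde x^\sigma\tilde z\mid\omega]=\lambda$. The plan's gross value is therefore $\lambda B$, and its cost is
\begin{equation}\label{eq:cost}
\E[\sigma B(\omega)\tilde x]+\hs B\,\E\tilde z^{1/\hs}.
\end{equation}
For $\lambda=0$ the gross value is zero, and the null plan is optimal.

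\emph{Part 1.} Since $\tilde z$ is independent of $\omega$, \eqref{eq:cost} equals $\E[B(\omega)(\sigma\tilde x+\hs\tilde z^{1/\hs})]$. The weighted AM--GM inequality gives $\sigma\tilde x+\hs\tilde z^{1/\hs}\ge\gamma(\tilde x^\sigma\tilde z)^{1/\gamma}$. By Jensen's inequality, the cost is at least $\gamma B\lambda^{1/\gamma}$.

The stated tier induces $\tilde x=\lambda^{1/\gamma}$, has centered rent $\lambda u^*$, and attains this bound. Differentiating the surplus $B(\lambda-\gamma\lambda^{1/\gamma})$ gives $\psi$.

\emph{Part 2.} The $\sigma$-component of \eqref{eq:envelope} adds the condition $\E[\tilde x^\sigma\tilde z\log\tilde x\mid\omega]=0$. Given $\omega$, let $\E^*$ be the expectation reweighted by $\tilde x^\sigma\tilde z/\lambda$. Then $\E^*\log\tilde x=0$. Put $\nu(\omega)=\exp\E^*\log\tilde z$. Jensen's inequality gives
\begin{align*}
\E[\tilde x\mid\omega]&\ge\lambda\,\E^*[\tilde x^{1-\sigma}\tilde z^{-1}]\ge\lambda/\nu(\omega),\\
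\E\tilde z^{1/\hs}&\ge\lambda\,\E^*[\tilde x^{-\sigma}\tilde z^{1/\hs-1}]\ge\lambda\nu(\omega)^{1/\hs-1},\\
1&\ge\lambda\,\E^*[\tilde x^{-\sigma}\tilde z^{-1}]\ge\lambda/\nu(\omega).
\end{align*}
Define $\bar\nu$ by $\E\tilde z^{1/\hs}=\lambda\bar\nu^{1/\hs-1}$. Then $\lambda\le\nu(\omega)\le\bar\nu$ almost everywhere, and \eqref{eq:cost} is at least
\[
\lambda B\big(\bar\sigma/\bar\nu+\hs\bar\nu^{1/\hs-1}\big).
\]
Over $\bar\nu\ge\lambda$, this is uniquely minimized at $\bar\nu=\max\{\lambda,\underline\lambda\}$.

For $\lambda\ge\underline\lambda$, the stated tier induces $\tilde x=1$, has centered rent $\lambda u^*$, and attains the bound. For smaller $\lambda$, a lottery between tier $\underline\lambda$ and the null plan attains it. This gives $\psi$. Since $\psi$ is constant on $(0,\underline\lambda)$, the thresholds in Step 3 coincide there for any grid that contains $\underline\lambda$, and the lotteries can be dropped from the menu.

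\emph{Part 3.} Replacing $z$ by $ze^\epsilon$ and each $x_i$ by $x_ie^{-\epsilon/\sigma_i}$ preserves all qualities. If $z<\bar z$, this is feasible for small $\epsilon>0$. A cost-efficient mechanism therefore satisfies $\frac1n\sum_i\phi(\omega_i,x_i,z)\le0$ almost surely, where
\[
\phi(\omega,x,z)=(\bar z-z)\big(x/\sigma-\hat cz^{1/\hs}/\hs\big).
\]
Symmetrization preserves this property. By \eqref{eq:average}, the limit plans in Step 6 satisfy $\E\phi\le0$. So does the efficient plan. Hence \eqref{eq:dual} holds for cost-efficient mechanisms with $J$ replaced by $\hat J$, the minimum under this additional constraint.

Let $\bar b=\psi(0+)/s$, which is finite, and take $b\in(0,\bar b)$. The minimum defining $J(b)$ is attained at a unique $\lambda\in(\underline\lambda,1)$. A plan that attains $D(\lambda)$ has $\nu(\omega)=\bar\nu=\lambda$ and equality in the three displayed bounds. This forces $\tilde x=1$ and $\tilde z=\lambda$ almost surely, and then
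\[
\E\phi=(\bar z-\lambda z^*)B(1-\lambda^{1/\hs})>0.
\]
By compactness, $\hat J(b)>J(b)$. With $\chi=\min\{1,\bar be^y\}$, the bound \eqref{eq:dual} for cost-efficient mechanisms thus strictly exceeds $s(1+\int\log(\psi/s))$. Sequences that violate \eqref{eq:good} for every $K$ lose even more.\hfill$\square$

\end{document}
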